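# Sparse Boolean Phase Retrieval of Arbitrary Signals and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a vector $x\in\mathbb R^r$ from $|\mathbf Wx|$, where the $m$ rows of $\mathbf W$ are random $k$-sparse Boolean vectors. This is the last step in reconstruction attacks on InstaHide. For arbitrary $x$, the attack of Chen, Song, Tao and Zhang approximates the magnitudes of the unusually large entries.

We determine the sample complexity of exact recovery for each individual signal. Let $2\le k\le c_0r$, and suppose that $s\ge3$ entries of $x$ differ from its most common entry. Then
$$\Theta\Big(r+\frac rk\log r+\frac{r^2}{k^2s}\log\|x\|_0\Big)$$
rows are necessary and sufficient to determine $x$ up to sign, and a polynomial-time algorithm attains this bound. We assume nothing about the randomness, flatness or dynamic range of $x$. In contrast, if $x$ may be chosen after $\mathbf W$, then for fixed $k\ge3$ the problem is NP-hard even with $r^{2-\epsilon}$ random rows.

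## 1 Introduction

Let $x\in\mathbb R^r$ be unknown. We are shown subsets $S_1,\dots,S_m$ of $[r]$ of size $k$, together with the numbers $z_j=|\sum_{i\in S_j}x_i|$. If $\mathbf W\in\{0,1\}^{m\times r}$ is the incidence matrix of these sets, the task is to solve
$$|\mathbf Wy|=z.\tag{1}$$

**Attacks on InstaHide.** In the model of InstaHide [HSLA20] used by Chen, Song, Tao and Zhang [CSTZ22], a private dataset $\mathbf X\in\mathbb R^{r\times d}$ is released as $|\mathbf{WX}|$ for a secret random $\mathbf W$. Their main theorem recovers $\mathbf W$ from a similarity oracle, which leaves one instance of (1) for each pixel. From about $rk$ rows, they approximate the magnitudes of the entries that are $\Omega(k)$ times larger than average. Such entries make up an $O(1/k)$ fraction of the data, and there may be none. We ask:

> *Once $\mathbf W$ is known, which datasets do the absolute values protect, and for how many samples?*

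**Two obstacles.** The first obstacle is ambiguity. If $x$ is the all-ones vector, replacing one entry by $1-2k$ changes no measurement. So no number of rows works for all signals.

The second is dynamic range. If $x_i=\pm2^i$, then the moments of $z$ are dominated by a handful of coordinates, and an approximation of $x$ in norm says almost nothing about the others.

### 1.1 Our Results

**Assumption 1.1.** The sets $S_1,\dots,S_m$ are independent uniform $k$-subsets of $[r]$, where $2\le k\le c_0r$ for a small absolute constant $c_0$. The algorithm is given $\mathbf W$ and $z=|\mathbf Wx|$.

Let $s=s(x)$ be $r$ minus the multiplicity of the most common entry of $x$. Define
$$m^*(x)=r+\frac rk\log r+\frac{r^2}{k^2s}\log\|x\|_0 .$$

**Theorem 1.2** (Informal version of Theorems 4.11 and 5.1). *Fix any $x$ with $s(x)\ge3$. With constant probability, $O(m^*(x))$ rows determine $x$ up to sign, and a polynomial-time algorithm recovers it exactly. With a small constant times $m^*(x)$ rows, (1) is likely to have other solutions.*

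If no value occupies more than a $1-1/k$ fraction of the coordinates, then $m^*(x)=\Theta(r+(r/k)\log r)$. That many rows are needed even to recover $x$ from $\mathbf Wx$. So erasing the signs costs the attacker only a constant factor, unless $x$ is nearly constant.

**Remark 1.3.** The condition $s\ge3$ cannot be dropped. Suppose $x_i=a\ne0$ for $i\ge3$, and $x_1+x_2=-2(k-1)a$. Exchanging $x_1$ and $x_2$ preserves every possible measurement.

**Application to InstaHide.** A union bound over the pixels gives the following.

**Corollary 1.4.** *Suppose every column $\mathbf X_j$ of a rational matrix $\mathbf X$ has $s(\mathbf X_j)\ge3$. Given $\mathbf W$ and $O(\max_jm^*(\mathbf X_j)\log(2d/\delta))$ synthetic images, a polynomial-time algorithm recovers $\mathbf X$ exactly, up to one sign per column, with probability $1-\delta$.*

The column signs do not affect $|\mathbf{WX}|$, so nothing more can be recovered. For fixed $k$, [CSTZ22] supplies $\mathbf W$, up to column permutation, from the similarity oracle on $\widetilde O(r)$ images.

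**Worst-case hardness.** In Theorem 1.2 the signal is fixed before $\mathbf W$ is drawn, as it is in InstaHide. Reversing the order raises the number of rows needed by efficient algorithms from near-linear to near-quadratic.

**Theorem 1.5** (Informal version of Theorem A.1). *Fix $k\ge3$, and let $\mathbf W$ be random with $r^{1+\epsilon}\le m\le r^{2-\epsilon}$. It is NP-hard to solve (1) for all $x\in\{0,\pm1\}^r$ with $m^*(x)=O(r\log r)$. With $O(r^2\log r)$ rows, all $x$ with $s(x)\ge3$ can be recovered in polynomial time.*

All our results concern noiseless measurements, and we have not optimized the constants.

### 1.2 Related Work

**Attacks on InstaHide.** The closest result is the heavy-coordinate guarantee of [CSTZ22] described above. The attack of Carlini et al. [C+21] is heuristic. Chen, Li, Song and Zhuo [CLSZ21] recover a Gaussian private image from about $r^{k-2/(k+1)}$ samples. Huang et al. [HST+20] recover all Gaussian images for $k=2$ from $O(r\log r)$ samples, but spend time $2^{O(m)}$ on (1). They also prove a worst-case hardness result. In Theorem 1.5 the matrix remains random.

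**Phase retrieval.** Treating $xx^\top$ as the unknown makes the problem linear, at the price of about $r^2$ measurements [BBCE09]. PhaseLift [CSV13] needs far fewer Gaussian measurements. Krahmer and Liu [KL18] extended it to flat signals and independent centered subgaussian entries. Their constants depend on the entry distribution, which excludes rows of vanishing density.

Abdalla, de Dios Pont, Ramos and Taylor [ADRT26] study stability of phase retrieval for spans of independent random variables. Symmetrized blocks of coordinates appear in their argument as in ours. NP-hardness with $r+1$ measurements was shown in [FMNW14].

**Distances on a line.** For $k=2$, problem (1) resembles reconstructing points on a line from random distances $|x_i-x_j|$. For distinct points, Benjamini and Tzalik [BT22] showed that $O(r\log r)$ distances suffice. Girão et al. [GIMPS23] proved an algorithmic hitting-time theorem. Our final repair step is analogous to their extension step. Their first step uses short cycles, which do not yield linear relations among the rows when $k\ge3$.

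### 1.3 Miscellaneous Notation

Put $p=k/r$. We write $S$ for a uniform $k$-set, $w$ for its indicator vector, $v(S)=\sum_{i\in S}v_i$, and $z(S)=|x(S)|$. The projection orthogonal to $\mathbf 1$ is $\Pi$. We use two norms:
$$\rho(v)=(\mathbb E\,v(S)^2)^{1/2},\qquad N(v)=\inf_{v=v'+v''}\big(p\|v'\|_1+\rho(v'')\big).$$
A *batch* is a fresh collection of $n\ge Cm^*(x)$ rows. *With good probability* means with probability at least $0.99$. The constants $c_0$ and $C$ are chosen last. In particular, $p$ may be assumed small and $r\ge2/c_0$ large.

## 2 Technical Overview

If we knew the sign of every $x(S_j)$, then (1) would be a linear system. We predict the signs of most of the *large* sums, and then show that this is enough.

### 2.1 Predicting Signs

Rescale so that a high quantile of $z(S)$ equals $1$. Then $x$ is bounded outside a set of $O(r/k)$ coordinates.

If many of these coordinates are huge, we estimate their magnitudes by medians. We then read their relative signs from rows that contain two of them, and synchronize spectrally, as in [ABFM14].

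If few are huge, we discard the rows containing them and run PhaseLift with box constraints. Its analysis combines random projection with VC theory, an idea from learning with margins [AV06].

### 2.2 From Signs to Exact Values

We correct the remaining sign errors by $\ell_1$ regression, following Candès and Tao [CT05]. Its success depends on where the errors are and not on how large they are. This removes all dependence on dynamic range.

The difficulty is that we have signs only for the large sums, and these rows might barely constrain some direction $v$. Our key lemma, Lemma 4.3, rules this out. It exhibits sixteen correlated uniform $k$-sets, among which those with large sums suffice to reconstruct a random increment of $v$.

> **Algorithm 1: RecoverAll$(\mathbf W,z)$**
> 1. Compute $O(1)$ candidate sign predictors (Lemma 4.7).
> 2. For each one, solve an $\ell_1$ regression (Lemma 4.4).
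> 3. Repair every coordinate by a plurality vote (Lemma 4.8).
> 4. Add the candidates from the decoder for nearly constant signals (Lemma 4.9).
> 5. Return any candidate that satisfies (1).

**Roadmap.** Section 3 collects standard tools. Section 4 analyzes the algorithm and proves uniqueness. Section 5 proves the matching lower bound, and Appendix A proves Theorem 1.5.

## 3 Preliminaries

**Fact 3.1** (Random subsets). *Let $1\le k\le r/4$ and $B\subseteq[r]$.*

*(a) $\Pr[S\cap B\neq\emptyset]\le p|B|$ and $\mathbb E|S\cap B|^2\le p|B|+(p|B|)^2$. The first bound also holds for $S\setminus i$ given $i\in S$. If $k\ge2$ and $p|B|\le\frac12$, then for distinct $i,j\in B$,*
$$\Pr[S\cap B=\{i\}]\ge p/2,\qquad \Pr[S\cap B=\{i,j\}]\ge p^2/4 .$$

*(b) $\operatorname{Var}v(S)\le p\|\Pi v\|_2^2$ and $p\|v\|_2^2\le2\rho(v)^2$.*

*(c) $\mathbb E\,v(S)^8=O(\rho(v)^8+p\|v\|_8^8)=O((\rho(v)+\|v\|_\infty)^8)$.*

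Part (a) is elementary. Part (b) follows from $\rho(v)^2=\frac{k(r-k)}{r(r-1)}\|v\|_2^2+\frac{k(k-1)}{r(r-1)}(\sum_iv_i)^2$. Part (c) is Rosenthal's inequality [Ros70] applied to $\Pi v$, since sampling with replacement can only increase convex moments [Hoe63].

**Fact 3.2** (Disjoint sets are nearly independent). *Let $A,B$ be uniformly random disjoint tuples of distinct elements of $[r]$, each of length at most $t\le r/3$. If $0\le g\le1$, then $\operatorname{Var}\mathbb E[g(B)\mid A]\le(2t/r)^2$. Hence an event determined by $A$ and an event determined by $B$ have covariance at most $2t/r$ in absolute value.*

To see this, pad both tuples to length $t$ and average over orderings. The conditional expectation is then the random walk on the Kneser graph. Its nontrivial eigenvalues have modulus at most $t/(r-t)$ [Lov79].

**Fact 3.3** (Uniform convergence). *Consider $n$ independent samples.*

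*(a) [VC71, GJ95] Let a family of events have $D$ real parameters. Suppose membership of each point is decided by a fixed Boolean combination of two quadratic inequalities in the parameters. If $n\ge C_\gamma D$, then with good probability all empirical frequencies are accurate to $\gamma$.*

*(b) [Mas90] An empirical distribution function is uniformly accurate to $\gamma$, except with probability $2e^{-2n\gamma^2}$.*

*(c) [LT91] Let $|g|\le1$, and let $\sigma_j$ be independent uniform signs. For any bounded set of vectors $v$,*
$$\mathbb E\sup_v\Big|\frac1n\sum_jg(S_j)|v(S_j)|-\mathbb E\,g(S)|v(S)|\Big|\le\frac4n\,\mathbb E\sup_v\Big|\sum_j\sigma_jv(S_j)\Big|.$$

**Fact 3.4** (Matrices).

*(a) [Tro12] Let $Y_j$ be independent centered symmetric $t\times t$ matrices with $\|Y_j\|\le L$ and $\|\sum_j\mathbb EY_j^2\|\le V$. With probability $1-\delta$, $\|\sum_jY_j\|=O(\sqrt{V\ell}+L\ell)$, where $\ell=\log(2t/\delta)$.*

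*(b) Let $M$ be symmetric with top eigenpair $(\lambda,u)$, and let $y=\sqrt{\max(\lambda,0)}\,u$. Then $\min_\pm\|y\pm v\|_2^2\le4\|M-vv^\top\|$ for every $v$.*

For (b), Weyl's inequalities give $\|M-yy^\top\|\le\|M-vv^\top\|$. Now use $\|y-v\|_2\|y+v\|_2\le2\|yy^\top-vv^\top\|$. We only need to compute $y$ to inverse-polynomial accuracy.

## 4 Recovery Algorithm

### 4.1 Vectors Whose Subset Sums Are Usually Small

**Lemma 4.1.** *There is an absolute $\alpha\in(0,10^{-4}]$ with the following property. Let $1\le k\le r/4$ and $q\ge0$, and suppose $\Pr[|v(S)|>q]\le\gamma\le\alpha$. Then there are a set $B$ and a vector $b$, equal to $v$ outside $B$, such that*
$$p|B|\le66\gamma,\qquad\|b\|_\infty\le10q,\qquad\rho(b)\le2q .$$

*Proof.* Draw distinct $i_1,j_1,\dots,i_k,j_k$ uniformly and put $D_l=v_{i_l}-v_{j_l}$. Then $\Pr[|\sum_lD_l|>2q]\le2\gamma$. Given the unordered pairs, the $D_l$ have independent uniform signs. By Paley–Zygmund, $|\sum_lD_l|\ge\|D\|_2/2$ with conditional probability at least $3/16$. Thus $\Pr[\|D\|_2>4q]\le11\gamma$.

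Let $a$ be a median entry of $v$, and let $B=\{i:|v_i-a|>4q\}$. Condition on $i_1,\dots,i_k$, and suppose some $i_l\in B$. With probability at least $(r/2-k)/(r-k)\ge1/3$, the entry $v_{j_l}$ lies weakly on the other side of $a$, and then $|D_l|>4q$. Therefore
$$1-e^{-p|B|}\le\Pr[S\cap B\ne\emptyset]\le33\gamma,$$
which gives $p|B|\le66\gamma$.

Obtain $b$ by replacing the entries on $B$ with $a$. Then $\Pr[|b(S)|>q]\le34\gamma$. The entries of $b$ lie within $8q$ of each other, and their mean has modulus at most $\rho(b)$. So $\|b\|_\infty\le\rho(b)+8q$.

If $\rho(b)>2q$, then $\|b\|_\infty\le5\rho(b)$. Fact 3.1(c) and Paley–Zygmund now give $\Pr[|b(S)|\ge\rho(b)/2]=\Omega(1)$, a contradiction for small $\alpha$. ∎

**Corollary 4.2.** *There is an absolute $c_1\in(0,1)$ such that for all $v$:*

*(a) $\Pr[v(S)\ne t]\ge c_1\min(1,p\,s(v))$ for every real $t$, also when $k=1$;*

*(b) $\mathbb E|v(S)|\ge c_1N(v)$.*

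*Proof.* For (a), apply the lemma to $v-(t/k)\mathbf 1$ with $q=0$. For (b), apply it with $q=\mathbb E|v(S)|/\alpha$. Since $v-b$ is supported on $B$, Fact 3.1(a) gives
$$\tfrac p2\|v-b\|_1\le\mathbb E|(v-b)(S)|\le3q .$$
Hence $N(v)\le8q$. ∎

Part (b) is an analogue of an inequality of Johnson and Schechtman for independent summands [JS89].

### 4.2 Large Sums Constrain Every Direction

For $\theta\ge0$, call $(x,\theta)$ *$\eta$-split* if $\Pr[|x(S)|\le\theta]\ge\eta$ and $\Pr[|x(S)|>10\theta]\ge\eta$.

**Lemma 4.3.** *For every $\eta>0$ there is $\kappa=\kappa(\eta)>0$ such that the following holds when $p$ is small enough in terms of $\eta$. Let $(x,\theta)$ be $\eta$-split, and let $G=\{S:|x(S)|>\theta\}$. Then for every $v$:*

*(a) $\mathbb E[1_G|v(S)|]\ge\kappa N(v)$;*

*(b) if $\Pr[v(S)\ne0]\ge\eta$, then $\Pr[S\in G,\ v(S)\ne0]\ge\kappa$.*

*Proof.* Let $h=\lfloor k/2\rfloor$. Draw disjoint $h$-sets $A_1,B_1,\dots,A_4,B_4$ and a further disjoint set $J$ of size $k-2h$. Put $\Delta_l=v(A_l)-v(B_l)$.

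Let $S,S'$ be random disjoint $k$-sets. Then $v(S)-v(S')$ is a sum of two variables distributed as $\Delta_4$ and, for odd $k$, one distributed as a single difference $D=v_i-v_j$. We can write $\Delta_4=D+D'$, where $D-D'$ has the same law, and $|D|\le\max|D\pm D'|$. Hence, for $t\ge0$,
$$\Pr[|v(S)-v(S')|>3t]\le4\Pr[|\Delta_4|>t],\qquad\mathbb E|v(S)-v(S')|\le4\,\mathbb E|\Delta_4|.\tag2$$

Let $\mathcal E$ be the event that $|x(A_l)-x(B_l)|>2\theta$ for $l=1,2,3$. By Fact 3.2, $\Pr[|x(S)-x(S')|>6\theta]\ge\eta^2/2$. Applying (2) to $x$, and then Fact 3.2 again, gives $\Pr[\mathcal E]\ge3\eta'$, where $\eta'=(\eta^2/8)^3/4$.

*Step 1: reconstructing $\Delta_4$.* Let $\phi(t)$ be either $|t|$ or $1[t\ne0]$. Both functions are even and subadditive, and satisfy $\phi(t)\le\phi(2t)$.

For $l<l'$, form a square of four $k$-sets by joining $J$ to one of $A_l,B_l$ and one of $A_{l'},B_{l'}$. Denote its corners by $AA,AB,BA,BB$. Each corner is a uniform $k$-set. Let $\Sigma_{ll'}$ be the sum of $\phi(v(\cdot))$ over the corners that lie in $G$.

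Assume $\mathcal E$, and relabel so that $x(A_l)-x(B_l)>2\theta$ for $l\le3$. Consider a square with $l,l'\le3$. Under $x$, each of $AA$ and $BB$ differs from every other corner by more than $2\theta$. So either both lie in $G$, or one of them is the only corner outside $G$. In each case, one of the three expressions
$$\Delta_l+\Delta_{l'}=v(AA)-v(BB)=2v(AA)-v(AB)-v(BA)=v(AB)+v(BA)-2v(BB)$$
uses only corners in $G$. Thus $\phi(\Delta_l+\Delta_{l'})\le2\Sigma_{ll'}$. Since $2\Delta_1=(\Delta_1+\Delta_2)+(\Delta_1+\Delta_3)-(\Delta_2+\Delta_3)$, we get
$$\phi(\Delta_1)\le2(\Sigma_{12}+\Sigma_{13}+\Sigma_{23}).$$

In the square $14$, some corner containing $A_4$ lies in $G$, and so does some corner containing $B_4$. Their $v$-values differ by $\Delta_4$ or by $\Delta_4\pm\Delta_1$. So $\phi(\Delta_4)\le\Sigma_{14}+\phi(\Delta_1)$. Taking expectations,
$$\mathbb E[1_{\mathcal E}\phi(\Delta_4)]\le28\,\mathbb E[1_G\phi(v(S))].$$

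*Step 2: removing $\mathcal E$.* Let $\mathcal D$ be the event $\Pr[\mathcal E\mid A_4,B_4]<\eta'$. By Step 1,
$$\mathbb E\phi(\Delta_4)\le\frac{28}{\eta'}\mathbb E[1_G\phi(v(S))]+\mathbb E[1_{\mathcal D}\phi(\Delta_4)].\tag3$$
Fact 3.2 and Chebyshev's inequality give $\Pr[\mathcal D]=O_\eta(p^2)$. The same bound holds given $i\in A_4$, or given $i\in B_4$. Indeed, $\mathcal E$ then has probability at least $3\eta'-3p$, and Fact 3.2 applies on $[r]\setminus i$.

Write $v=v'+v''$. By the conditional bounds, $v'$ contributes $O_\eta(p^2)\,p\|v'\|_1$ to $\mathbb E[1_{\mathcal D}|\Delta_4|]$. By Cauchy–Schwarz and Fact 3.1(b), $v''$ contributes $O_\eta(p)\rho(v'')$. So $\mathbb E[1_{\mathcal D}|\Delta_4|]=O_\eta(p)N(v)$.

*Step 3: conclusion.* Let $\mu=\mathbb Ev(S)$. We have $\mathbb E[v(S)-v(S')\mid S]=\frac r{r-k}(v(S)-\mu)$. Jensen's inequality and (2) give $\mathbb E|v(S)-\mu|\le4\mathbb E|\Delta_4|$. Also $\eta|\mu|\le\mathbb E[1_G|v(S)|]+\mathbb E|v(S)-\mu|$, because $\Pr[G]\ge\eta$. Together with (3), this yields
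$$c_1N(v)\le\mathbb E|v(S)|\le O_\eta(1)\,\mathbb E[1_G|v(S)|]+O_\eta(p)N(v),$$
which proves (a).

Part (b) is immediate if $\Pr[v(S)=0]<\eta/2$. Otherwise Fact 3.2 gives $\Pr[v(S)\ne v(S')]\ge\eta^2/4$, so $\Pr[\Delta_4\ne0]\ge\eta^2/16$ by (2). Now apply (3) with $\phi(t)=1[t\ne0]$. ∎

### 4.3 Correcting Sign Errors

**Lemma 4.4.** *For all $\kappa,\beta>0$ there is $\varepsilon(\kappa,\beta)>0$ with the following property. Fix a family $G$ of $k$-sets and a function $f$ such that*
$$\mathbb E[1_G|v(S)|]\ge\kappa N(v)\ \text{ for all }v,\qquad\Pr[S\in G,\ f(S)\ne x(S)]\le\varepsilon(\kappa,\beta).$$
*With good probability over a batch, every minimizer $y$ of $\sum_{j:S_j\in G}|y(S_j)-f(S_j)|$ agrees with $x$ outside a set $T$ with $p|T|\le\beta/2$.*

*Proof.* Put $\varepsilon=\tau^3$ for a small $\tau\le1/4$. Let $F$ be the event that $S\in G$ and $f(S)\ne x(S)$. Define $T=\{i:\Pr[F\mid i\in S]>\tau\}$ and $\ell=p|T|$. By Cauchy–Schwarz,
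$$\tau\ell\le\mathbb E[1_F|S\cap T|]\le\tau^{3/2}(\sqrt\ell+\ell).$$
So $\ell\le4\tau\le\beta/2$.

Let $F'=F\cup\{S\cap T\ne\emptyset\}$. It has probability at most $5\tau$, also given $i\in S$ for any $i\notin T$. Suppose $v=v'+v''$ vanishes on $T$. Then $p\sum_{i\in T}|v'_i|=p\sum_{i\in T}|v''_i|\le\sqrt{2\ell}\,\rho(v'')$. Therefore
$$\mathbb E[1_{F'}|v(S)|]\le5\tau p\|v'\|_1+(\sqrt{8\tau}+\sqrt{5\tau})\rho(v'').$$
Put $g=1_G(1-2\cdot1_{F'})$. For small $\tau$, we obtain $\mathbb E\,g(S)|v(S)|\ge\frac\kappa2N(v)$ for all $v$ vanishing on $T$.

Apply Fact 3.3(c) to $\{v:N(v)\le1\}$, and write $u=\sum_j\sigma_jw_j$. We have $\mathbb E\|u\|_2\le\sqrt{nk}$, and Bernstein's inequality gives $\mathbb E\|u\|_\infty=O(\sqrt{np\log r}+\log r)$. So the expected uniform deviation is at most
$$\frac4n\mathbb E\Big[\frac{\|u\|_\infty}p+\sqrt{\frac2p}\|u\|_2\Big]=O\Big(\sqrt{\frac{\log r}{np}}+\frac{\log r}{np}+\sqrt{\frac rn}\Big).$$
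By Markov's inequality, with good probability $\sum_jg(S_j)|v(S_j)|>0$ for every nonzero $v$ vanishing on $T$.

Let $v$ equal $y-x$ outside $T$ and zero on $T$, and replace $y$ by $y-v$. On a row in $G\setminus F'$, the residual falls from $|v(S_j)|$ to zero. On a row in $G\cap F'$, it rises by at most $|v(S_j)|$. So the cost strictly decreases unless $v=0$. ∎

### 4.4 Approximating Bounded Signals

**Lemma 4.5.** *Let $H$ be symmetric, let $\tilde H=\Pi H\Pi$, and let $D$ be the Euclidean norm of the diagonal of $\tilde H$. Then*
$$\big(\mathbb E(w^\top Hw)^2\big)^{1/2}\ge\tfrac p4\big(\|\tilde H\|_F-2D\big).$$

*Proof.* Generate $S$ by drawing $k$ disjoint pairs and choosing one element of each with a uniform sign. Then $w^\top Hw$ is a polynomial in these signs. For pairs $(a,b)$ and $(c,d)$, the product of their signs has coefficient $Q/2$, where
$$Q=\tilde H_{ac}-\tilde H_{ad}-\tilde H_{bc}+\tilde H_{bd}.$$
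Parseval's identity gives $\mathbb E(w^\top Hw)^2\ge\frac14\binom k2\mathbb EQ^2\ge\frac{k^2}{16}\mathbb EQ^2$.

Put $u=1/(r-2)$ and $u'=u/(r-3)$. The rows of $\tilde H$ sum to zero, so
$$\mathbb E[Q\mid a,c]=(1+2u+2u')\tilde H_{ac}+(u+2u')(\tilde H_{aa}+\tilde H_{cc})-u'\operatorname{tr}\tilde H.$$
The first term has $L^2$ norm at least $(\|\tilde H\|_F-D)/r$. The rest has $L^2$ norm $O(Dr^{-3/2})\le D/r$. ∎

**Lemma 4.6.** *Fix $\zeta>0$, and let $p$ be small enough in terms of $\zeta$. Suppose $\|x\|_\infty\le1$ and $\rho(x)\le2$. From $O_\zeta(r)$ rows we can compute $O_\zeta(1)$ vectors in polynomial time. With good probability, one of them satisfies $\min_\pm\rho(y\pm x)\le\zeta$.*

*Proof.* For a small constant $\gamma\le1/4$, find $X\succeq0$ with
$$X_{ii}\le2\ \ \forall i,\qquad\mathbb E\,w^\top Xw\le5,\qquad|w_j^\top Xw_j-z_j^2|\le\gamma\ \ \forall j.$$
The feasible set is bounded and contains a ball of radius $\gamma/(4k)$ about $xx^\top+\frac\gamma{2k}I$. So the ellipsoid method finds such an $X$ in polynomial time. Put $H=X-xx^\top$.

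Let $X'=\frac1t\sum_{l\le t}g_lg_l^\top$, where $t=\lceil6/\gamma^3\rceil$ and the $g_l\sim\mathcal N(0,X)$ are independent. For each fixed $w$, Chebyshev's inequality gives $|w^\top(X'-X)w|\le\gamma w^\top Xw$, except with probability $\gamma/3$. So there is an $X'$ for which this fails on at most a $\gamma$ fraction of the sample, and on at most a $\gamma$ fraction of all $k$-sets.

On the other sampled rows, $|w^\top X'w-z(S)^2|\le2\gamma(1+z(S)^2)$. Since $X'$ has $tr$ parameters, Fact 3.3(a) shows that this inequality holds for a $1-2\gamma$ fraction of all $k$-sets. Hence
$$\Pr\big[|w^\top Hw|>4\gamma(1+z(S)^2)\big]\le3\gamma.$$

Next, $105(w^\top Xw)^4=\mathbb E_g\,g(S)^8$ for $g\sim\mathcal N(0,X)$. Fact 3.1(b) gives $p\operatorname{tr}X\le10$. Fact 3.1(c) and Gaussian moment bounds then give
$$\mathbb E(w^\top Xw)^4=O\Big((\mathbb E\,w^\top Xw)^4+p\sum_iX_{ii}^4\Big)=O(1).$$
Likewise $\mathbb Ez(S)^8=O(1)$. By Cauchy–Schwarz, $\mathbb E(w^\top Hw)^2=O(\sqrt\gamma)$.

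The matrices $\Pi X\Pi$ and $\Pi xx^\top\Pi$ have nonnegative diagonal entries of size $O(1)$ and trace $O(1/p)$. So $D=O(p^{-1/2})$ in Lemma 4.5, and $p\|\tilde H\|_F=O(\gamma^{1/4}+\sqrt p)$.

Fact 3.4(b), applied to $\Pi X\Pi$, now yields $y_0$ with $\operatorname{Var}(y_0\pm x)(S)\le\zeta^2/4$ for one choice of sign. Output the vectors $\Pi y_0+(\mu/k)\mathbf 1$, for $\mu$ in a $\zeta/2$-net of $[-2,2]$. ∎

### 4.5 Predicting Signs

Fix $\beta=c_1/1600$, and abbreviate $\varepsilon(\kappa)=\varepsilon(\kappa,\beta)$.

**Lemma 4.7.** *Suppose $ps\ge1/100$. From three batches we can compute $O(1)$ pairs $(y,G)$ in polynomial time, where $G$ is either all $k$-sets or of the form $\{z(S)>\theta\}$. With probability at least $0.95$, possibly after replacing $x$ by $-x$, one pair satisfies the hypotheses of Lemma 4.4 with $f(S)=\operatorname{sign}(y(S))z(S)$ and an absolute constant $\kappa$.*

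*Proof.* Define, in order,
$$\varepsilon_0=\varepsilon(c_1),\quad\eta_0=\min\big(\tfrac\alpha4,\tfrac{\varepsilon_0}2\big),\quad\eta_1=\tfrac1{67}\min\big(\eta_0,\varepsilon(\kappa(\eta_0))\big),\quad\varepsilon_1=\varepsilon(\kappa(\eta_1)).$$
Then choose $K_0$ large, and choose $K$ large in terms of $K_0$.

*Scale.* Let $q$ be the empirical $(1-\alpha/2)$-quantile of $z$ in the first batch. By Fact 3.3(b), with good probability $\Pr[z(S)>q]\le\alpha$ and $\Pr[z(S)\ge q]\ge\alpha/4$.

Take $B$ and $b$ from Lemma 4.1, so that $p|B|<1/100$. If $q=0$, then $x$ is supported on $B$, contradicting $ps\ge1/100$. So we may rescale to $q=1$.

Let $U$ satisfy $p|U^c|\le1/100$, and let $S'$ be a uniform $k'$-subset of $U$, where $k'\le k$. By Fact 3.1(b), $b(S')$ has standard deviation at most $4$. Its mean has modulus at most $2p(|\sum_ib_i|+10|U^c|)\le4.2$. So $\|b(S')\|_{L^2}\le9$. If also $|x_i|\le M$ on $U$, with $M\ge10$, then
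$$\|x(S')\|_{L^2}\le9+2M\,\big\||S'\cap B|\big\|_{L^2}\le2M.\tag4$$

*Magnitudes.* Taking $U=[r]\setminus i$ gives $\Pr[|x(S\setminus i)|>20\mid i\in S]\le\frac{81}{400}+\frac1{100}<\frac14$. Let $t_i$ be the median of $z$ over the rows of the second batch that contain $i$. Since $np\ge C\log r$, Chernoff bounds show that with good probability
$$\big|t_i-|x_i|\big|\le20\quad\text{for all }i.$$
The algorithm tries both of the following cases on the third batch.

*Case 1: $\Pr[z(S)>10K]\ge\eta_1$.* Let $A=\{i:t_i>30\}$ and $L=\{i:t_i>K_0\}$. Then $L\subseteq A\subseteq B$, and $|x_i|\le50$ outside $A$.

Let $x'$ be $x$ with its entries on $L$ set to zero. It equals $b$ outside $B$, so $\rho(x')\le2+(K_0+30)\||S\cap B|\|_{L^2}\le K_0$. Thus $\eta_1\le p|L|+(K_0/10K)^2$. Writing $\ell=|L|$, we get $\eta_1/2\le p\ell\le1$.

A row with $S\cap A=\{i,j\}\subseteq L$ votes $+1$ if $z(S)>\max(t_i,t_j)$, and $-1$ otherwise. Let $\sigma$ be the sign vector of $x$ on $L$. The vote equals $\sigma_i\sigma_j$ whenever $|x(S\setminus A)|\le K_0-40$. By (4) with $U=A^c$, the error probability given $i,j$ is $O(K_0^{-2})$.

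By Fact 3.1(a), each row votes with probability $\Omega(\eta_1^2)$, on a uniform pair. So we get $n'\ge C'\ell\log\ell$ votes, with $C'$ as large as we wish. Sum them into a symmetric matrix and multiply by $\binom\ell2/n'$, obtaining $V$. Then $\|\mathbb EV-\sigma\sigma^\top\|=O(\ell/K_0^2)+1$. By Fact 3.4(a), $\|V-\mathbb EV\|=O(\ell/\sqrt{C'})$. Since $\ell$ is large, Fact 3.4(b) gives signs $\hat\sigma$ with at most $\varepsilon_1\ell$ errors, up to a global sign.

Put $y_i=\hat\sigma_it_i$ on $L$, and $y_i=0$ elsewhere. The set $S$ contains a wrongly signed coordinate with probability at most $\varepsilon_1/100$. Otherwise $|y(S)-x(S)|\le|x'(S)|+20|S\cap L|$, and the right side has $L^2$ norm at most $2K_0$. For large $K$, it follows that $\Pr[|y(S)-x(S)|>K]\le\varepsilon_1$.

On $G=\{z(S)>K\}$, a sign error requires $|y(S)-x(S)|>K$. Also $(x,K)$ is $\eta_1$-split. By Lemma 4.3(a), the pair $(y,G)$ works.

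*Case 2: $\Pr[z(S)>10K]<\eta_1$.* By Lemma 4.1, at most $66\eta_1/p$ entries exceed $100K$ in modulus. So $U=\{i:t_i\le100K+20\}$ satisfies $p|U^c|\le66\eta_1$. On $U$ we have $|x_i|\le M:=100K+40$.

Most rows lie inside $U$, and these are uniform $k$-subsets of $U$. By (4), Lemma 4.6 applies to $x/M$ on the ground set $U$. Take $\zeta$ small, undo the scaling, and extend the outputs by zero. Up to the sign of $x$, one output satisfies
$$\Pr\big[|y(S)-x(S)|>\tfrac1{20}\big]\le66\eta_1+400M^2\zeta^2\le67\eta_1.$$

If $\Pr[z(S)\le\frac1{20}]\ge\eta_0$, then $(x,\frac1{20})$ is $\eta_0$-split, because $\Pr[z(S)\ge1]\ge\alpha/4$. In this case $G=\{z(S)>\frac1{20}\}$ works by Lemma 4.3(a).

Otherwise let $G$ be all $k$-sets. The error probability is at most $67\eta_1+\eta_0\le\varepsilon_0$, and Corollary 4.2(b) applies. ∎

### 4.6 Repairing the Remaining Coordinates

**Lemma 4.8.** *Suppose $ps\ge1/100$ and $s\ge3$. Let $y$ agree with $x$ outside an unknown set $T$ with $p|T|\le\beta/2$. Given $y$ and one batch, we can recover $x$ with good probability.*

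*Proof.* For each $i$, output a value $t$ that satisfies $|t+y(S\setminus i)|=z(S)$ on the largest number of rows containing $i$. Each row supports at most two values, so this takes polynomial time.

Apply Corollary 4.2(a) to $(k-1)$-subsets of $[r]\setminus i$. It shows that $x(S\setminus i)$ takes any one value with probability at most $1-c_1/400=1-4\beta$. By Fact 3.3(b), with good probability two things hold for every $i$. No value of $x(S\setminus i)$ occurs on more than a $1-3\beta$ fraction of the rows through $i$. Moreover, $S\setminus i$ meets $T$ on at most a $\beta$ fraction of them.

So $x_i$ is supported by at least a $1-\beta$ fraction of these rows. If $S\setminus i$ avoids $T$ and supports $t\ne x_i$, then $x(S\setminus i)=-(t+x_i)/2$. Hence any other $t$ is supported by at most a $1-2\beta$ fraction. ∎

### 4.7 Nearly Constant Signals

Put $\lambda=\min(1,ps)$. When $ps<1/100$, let $a$ be the most common entry of $x$. We may assume $a\ge0$. Define
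$$T=\{i:x_i\ne a\},\qquad\omega=ka,\qquad\xi_i=x_i+(k-1)a.$$
Then $|T|=s$, and $i\in T$ exactly when $\xi_i\ne\omega$. If $S\setminus i$ avoids $T$, then $x(S)=\xi_i$. If $S\setminus\{i,j\}$ avoids $T$, then $x(S)=\xi_i+\xi_j-\omega$.

The definition of $m^*$ gives
$$np\lambda=\Omega(C\log r),\quad\text{unless }ps<1/100\text{ and }a=0.\tag5$$

The *pair graph* of a batch has vertex set $T$, and an edge $ij$ for each row with $S\cap T=\{i,j\}$. For $s\ge3$, it is connected and non-bipartite with good probability. Indeed, each row gives an edge with probability at least $(ps)^2/12$, so there are $\Omega(Cs\log s)$ independent uniform edges. Such an edge crosses a cut with smaller side $j$ with probability between $j/s$ and $2/3$. Union bounds over the cuts give both properties.

**Lemma 4.9.** *Suppose $s\ge3$ and $ps<1/100$. From three batches we can compute at most $r$ vectors in polynomial time. With probability at least $0.95$, one of them is $\pm x$.*

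*Proof.* We try every value of $s$, so assume it is known. In the first batch, with good probability, the most common measurement is $\omega$, and for every $i$ the most common one among rows through $i$ is $|\xi_i|$. This reveals $T_1=\{i:|\xi_i|\ne\omega\}$. The rest of $T$ is $T_2=\{i\in T:\xi_i=-\omega\}$.

Call a row *ordinary* if $S\cap T_1=\emptyset$ and $z(S)=\omega$, or if $S\cap T_1=\{j\}$ and $z(S)=|\xi_j|$. Every row with $|S\cap T|\le1$ is ordinary. A row with $S\cap T=\{i,j\}$ and $i\in T_2$ is not, since $|\xi_j-2\omega|=|\xi_j|$ would force $\xi_j=\omega$.

Consider the probability that a row contains $i$ and is not ordinary. For $i\notin T$ it is at most $p\lambda^2/2\le p\lambda/200$. For $i\in T_2$ it is at least $(s-1)p^2/4\ge p\lambda/6$. If $a>0$, then by (5), thresholding these counts at $np\lambda/20$ in the second batch identifies $T_2$ with good probability. If $a=0$, then $T_2$ is empty.

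Now $T$ is known. Use 2-SAT to find values $\xi'_i=\pm|\xi_i|$ such that $|\xi'_i+\xi'_j-\omega|=z(S)$ on every edge of the third batch's pair graph. Let $R=\{i\in T:\xi'_i\ne\xi_i\}$.

An edge with $i\in R$ and $j\notin R$ would force $\xi_i(\xi_j-\omega)=0$, which is impossible. By connectivity, $R=\emptyset$ or $R=T$. If $R=T$, then $\omega(\xi_i+\xi_j)=0$ on every edge. The graph is not bipartite, so $\omega=0$, and the solution found is $-x$. ∎

### 4.8 Uniqueness

**Lemma 4.10.** *If $s\ge3$, then with probability at least $0.9$ the only vectors consistent with a batch are $\pm x$.*

*Proof.* We first show that every solution $y$ nearly agrees with $x$ or $-x$. Put $u=y-x$, $v=y+x$ and $\eta=\alpha/2$. Every sampled row has $u(S)v(S)=0$. By Fact 3.3(a), all solutions satisfy
$$\Pr[u(S)v(S)\ne0]<\min(\eta/2,\kappa(\eta/2)).$$
Suppose $u(S)$ and $v(S)$ are each nonzero with probability at least $\eta$. Then $(u,0)$ is $\eta/2$-split, and Lemma 4.3(b) gives a contradiction. So, after possibly negating $y$, Lemma 4.1 with $q=0$ shows that $R=\operatorname{supp}(y-x)$ has $p|R|\le1/200$.

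It remains to exclude such sets $R$. Keep only the first $\operatorname{Poisson}(n/2)$ rows; with good probability the batch has that many. Counts of rows of disjoint types are now independent Poisson variables. Assume first that the estimate in (5) holds, and fix $R$ of size $\ell\ge1$.

*Case 1: $\ell\le2s/3$.* For $i\in R$, every row with $S\cap R=\{i\}$ must satisfy $x(S\setminus i)=-(x_i+y_i)/2$. So $x(S\setminus i)$ is the same on all these rows. Their number is Poisson with mean at least $np/4$.

The restriction of $x$ to $R^c$ has $s(\cdot)\ge s/3$. By Corollary 4.2(a), each value of $x(S\setminus i)$ has probability at most $1-c_1\lambda/6$. So the values all agree with probability at most $2e^{-c_1np\lambda/24}\le r^{-3}$. These events are independent over $i\in R$. A union bound over $R$ costs $\sum_{\ell\ge1} r^\ell r^{-3\ell}=O(r^{-2})$.

*Case 2: $\ell>2s/3$.* Now $\ell\ge3$ and $ps<1/100$, so $a>0$ by our assumption. Call a row *clean for* $J\subseteq R$ if $S\cap(R\cup T)=J$.

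If $i\in R$ has a clean row, then $y_i+(k-1)a=-\xi_i\ne0$. If two such coordinates also have a row clean for $\{i,j\}$, then $|\xi_i+\xi_j+\omega|=|\xi_i+\xi_j-\omega|$, so $\xi_i=-\xi_j$. Hence $R$ splits into $R_0,R_+,R_-$, with no clean row for any element of $R_0$ or for any pair inside $R_+$ or $R_-$.

Either $|R_0|\ge\ell/4$, or one of $R_\pm$ has size at least $\max(2,3\ell/8)$. By Fact 3.1(a), a fixed partition has the stated property with probability at most
$$\exp\big(-\Omega(\min(\ell np,\ \ell^2np^2))\big)\le\exp(-\Omega(\ell np\lambda))\le r^{-4\ell}.$$
There are at most $(3r)^\ell$ choices of $R$ and its partition, so the union bound again succeeds.

Finally, suppose $ps<1/100$ and $a=0$. Let $R'=R\setminus T$. No row can meet $R'\cup T$ in exactly one point, lying in $R'$, since it would have $x(S)=0\ne y(S)$. For fixed $R'$, this has probability at most $e^{-|R'|np/4}$. A union bound gives $R\subseteq T$.

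With good probability, every $i\in T$ has a row with $S\cap T=\{i\}$, so $y_i=\pm x_i$. Connectivity of the pair graph makes these signs equal. ∎

### 4.9 Putting Everything Together

**Theorem 4.11.** *There is an absolute constant $C$ for which the following holds under Assumption 1.1. Fix $x$ with $s(x)\ge3$ and $\delta\in(0,1)$, and let $m\ge Cm^*(x)\log(2/\delta)$. With probability at least $1-\delta$, the only solutions of (1) are $\pm x$. For rational $x$, an algorithm given $\mathbf W,z,\delta$ outputs one of them with probability at least $1-\delta$, in time polynomial in the input length.*

*Proof.* Split the rows into $\lceil\log_2(2/\delta)\rceil$ groups of six batches, and run Steps 1–4 of Algorithm 1 in each group.

If $ps\ge1/100$, Lemmas 4.7, 4.4 and 4.8 put $x$ or $-x$ among the candidates. Each lemma uses fresh rows, so its input may be treated as fixed. If $ps<1/100$, Lemma 4.9 does the same. Lemma 4.10 gives uniqueness on the sixth batch.

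Both conclusions hold in a given group with probability at least $1/2$. So they hold in some group with probability at least $1-\delta$. Return any candidate consistent with all $m$ rows. ∎

## 5 Matching Lower Bound

**Theorem 5.1.** *There is an absolute $c>0$ for which the following holds under Assumption 1.1. If $s(x)\ge3$ and $m\le c\,m^*(x)$, then with probability at least $0.9$, (1) has a solution other than $\pm x$.*

*Proof.* We use a coupon-collector estimate. Take independent uniform subsets of a $t$-set, of sizes $k_j\le t/2$ with $\sum_jk_j\le\frac14t\log t$. The expected number of uncovered points is at least $te^{-2\sum_jk_j/t}\ge\sqrt t$. The events of being uncovered are pairwise negatively correlated. So some point is uncovered with probability at least $1-t^{-1/2}$.

The number $m$ is at most $3c$ times one of the three terms of $m^*$. If $m<r$, then $\mathbf W$ has a kernel. If $m\le300c\,p^{-1}\log r$, the estimate gives a zero column. Either case yields further solutions.

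We may therefore assume $ps<1/100$ and $m\le3c\log\|x\|_0/(p^2s)$. We use the notation of Section 4.7.

*Suppose $a\ne0$.* The rows that meet $T$ have expected total size at most $m\cdot ps\cdot k\le3cr\log r$. Condition on their intersections with $T$. By Markov's inequality and the estimate on $T^c$, with probability at least $0.9$ some $i\notin T$ lies in none of these rows. Changing $x_i$ from $a$ to $(1-2k)a$ preserves every measurement.

*Suppose $a=0$.* Then $\|x\|_0=s$. Put $k_j=|S_j\cap T|$. We have
$$\mathbb E\sum_jk_j(k_j-1)\le m(ps)^2\le3cs\log s.$$
If $s\le400$, then with probability $1-O(c)$ no row has $k_j\ge2$. If $s>400$, then with probability $1-O(c)$ the intersections with $k_j\ge2$ satisfy both size conditions of the estimate on $T$.

In either case, with probability at least $0.9$ some $i\in T$ shares no row with the rest of $T$. Negating $x_i$ preserves every measurement. ∎

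## Appendix A: Worst-Case Hardness

**Theorem A.1.** *Let $\mathbf W$ satisfy Assumption 1.1.*

*(a) Fix $k\ge3$ and $\epsilon\in(0,\frac12)$. Let $m=m(r)$ be polynomial-time computable, with $r^{1+\epsilon}\le m\le r^{2-\epsilon}$. Suppose a randomized polynomial-time algorithm has the following property for at least $1\%$ of the matrices $\mathbf W$: for every $x\in\{0,\pm1\}^r$ with $s(x)\ge r/3$, it finds a solution of (1) with probability at least $2/3$. Then $\mathsf{NP}=\mathsf{RP}$.*

*(b) Let $m\ge Cr^2\log r$. With probability $1-o(1)$ over $\mathbf W$, a randomized polynomial-time algorithm recovers every rational $x$ with $s(x)\ge3$, up to sign, with probability at least $2/3$.*

### A.1 Properties of the Random Matrix

Work in the setting of (a), and regard coordinates as vertices. Let $\Delta=mp$. Let $\Gamma(T)$ consist of $T$ and all vertices that share a row with $T$. Let $V_0$ be the first $\lfloor r/2\rfloor$ vertices. With probability $1-o(1)$:

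1. $\|\mathbf W^\top\mathbf W-\mathbb E\mathbf W^\top\mathbf W\|=o(\Delta)$. In particular, all degrees are $(1+o(1))\Delta$.
2. We have $\sum_{S_j\subseteq V_0}y(S_j)^2=\Omega(\Delta)\|y\|_2^2$ for all $y$ supported on $V_0$. Every vertex lies in $\Omega(\Delta)$ rows whose other vertices are in $V_0$.
3. Only $o(m)$ rows share two vertices with another row.
4. If $|T|\le r^{\epsilon/2}$ and $v\notin T$, then only $o(\Delta)$ rows through $v$ meet $\Gamma(T)\setminus v$.

Properties 1 and 2 follow from Fact 3.4(a) and Chernoff bounds. For Property 3, the expected count is $O(m^2/r^2)=o(m)$.

For Property 4, fix $u\ne v$ and expose the rows through $u$. There are $O(\Delta)$ of them, and $O(\log r)$ contain $v$. Each other row contains $v$ and meets $\Gamma(u)\setminus v$ with probability $O(\Delta/r^2)$. By Chernoff bounds, the total count is $O(\log r+\Delta^2/r)=O(\Delta r^{-\epsilon}\log r)$ for all $u,v$ simultaneously. Now sum over $u\in T$.

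### A.2 From Satisfiability to Phase Retrieval

*Proof of Theorem A.1(a).* We reduce from monotone not-all-equal 3-SAT with three distinct variables per clause, which is NP-complete [Lov73]. Choose $r$ so that the formula has at most $r^{\epsilon/3}$ clauses, and draw $\mathbf W$.

We build a set $T$ of size at most $r^{\epsilon/2}$. Call a vertex *free* if it is outside the current $\Gamma(T)$. At all times $|\Gamma(T)|=o(r)$.

*Clauses.* For each clause, choose a row of free vertices that shares at most one vertex with every other row. Such a row exists by Properties 1 and 3. Add three of its vertices to $T$, one for each variable in the clause.

*Links.* We join successive occurrences $u,v\in T$ of each variable, as follows. By Property 4, $u$ has a neighbor $u'\notin\Gamma(T\setminus u)$, and $v$ has a neighbor $v'\notin\Gamma(T\setminus v)$. Let $V'$ consist of $u',v'$ and the free vertices. Add to $T$ a shortest path from $u'$ to $v'$ inside $V'$, where two vertices are adjacent if they share a row.

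Such a path exists and has length $O(\log r)$. Indeed, for $Q\subseteq V'$ with $|Q|\le r/2$, Property 1 gives
$$\mathbf 1_Q^\top\mathbf W^\top\mathbf W\mathbf 1=(k+o(1))\Delta|Q|,\qquad\mathbf 1_Q^\top\mathbf W^\top\mathbf W\mathbf 1_Q\le\big(\tfrac{k+1}2+o(1)\big)\Delta|Q|.$$
So $\Omega(\Delta|Q|)$ adjacencies, counted with multiplicity, leave $Q$. By Property 4, only $o(\Delta|Q|)$ of them leave $V'$. Hence balls in $V'$ grow geometrically until they exceed $r/2$ vertices. It follows that $|T|=O(r^{\epsilon/3}\log r)$, as required.

Shortest paths are induced, and their interior vertices were free when chosen. So a row that meets $T$ at least twice is of one of two kinds. It is either a clause row, meeting $T$ in three points, or it meets $T$ in exactly two consecutive points of a link $u,u',\dots,v',v$.

*The instance.* Let $P=[r]\setminus(V_0\cup\Gamma(T))$, so $|P|=(\frac12-o(1))r$. Define
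$$z_j=\begin{cases}|S_j\cap P|&\text{if }S_j\cap T=\emptyset,\\1&\text{if }|S_j\cap T|\in\{1,3\},\\2&\text{if }|S_j\cap T|=2.\end{cases}$$
Suppose the formula is satisfiable. Put the $\pm1$ value of each variable on its occurrences and links, put $1$ on $P$, and put $0$ elsewhere. This gives a solution $x$ with $s(x)\ge r/3$.

Conversely, let $y$ be any solution, and let $y'$ be its restriction to $V_0\setminus T$. Rows inside $V_0$ that avoid $T$ have $y'(S_j)=0$. By Property 4 and Cauchy–Schwarz, the rows that meet $T$ contribute $o(\Delta)\|y'\|_2^2$ to $\sum_jy'(S_j)^2$. Property 2 therefore forces $y'=0$.

By Properties 2 and 4, every $v\in\Gamma(T)$ lies in a row whose other vertices are in $V_0\setminus T$. So $y_v=0$ on $\Gamma(T)\setminus T$, and $y_v=\pm1$ on $T$. The link rows force equal values along each link, and the clause rows force the not-all-equal constraints.

Thus any solution yields a satisfying assignment, which we can verify. Repeating with $O(1)$ independent matrices gives an $\mathsf{RP}$ algorithm. ∎

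*Proof of Theorem A.1(b).* The matrices $ww^\top$ span a space of dimension $D\le r^2$. Change coordinates in this space so that their second moment is the identity. Permutations of $[r]$ act transitively on these matrices and preserve the second moment. So each has squared length $D$ in the new coordinates. By Fact 3.4(a), $O(D\log r)$ samples span the space with probability $1-o(1)$.

On this event, linear algebra computes $x(S)^2$ from $z$, for every $k$-set $S$ and every $x$. The algorithm can therefore generate fresh random rows and their measurements by itself. Since $m^*(x)=O(r^2\log r)$, Theorem 4.11 completes the proof. ∎
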